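# When Is a Halo Rational?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Halo Multinomial Logit (Halo MNL) and its low-rank, self-attention form let a product's utility depend on what else is offered, and they are used as models of irrational choice. We ask when such a model is in fact rational, meaning that one distribution over rankings reproduces it exactly on every assortment. We prove that this happens whenever the range of each product's halo effects is at most $1/e$ times its market share. The constant $1/e$ is optimal, already at rank one. We then find the exact large-market threshold for halos with independent entries, and for attention heads of every fixed rank with independent queries and keys. For attention heads, the threshold is given by an exponential Orlicz norm. Two further results mark the limits of the phenomenon. Softmax-normalized heads that remain rational when products are replicated have no context effects at all, and deciding rationality of a general Halo MNL is coNP-hard.

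## 1 Introduction

Suppose a retailer fits the Low-Rank Halo MNL of Ko and Li (2023) and finds halo effects that are clearly nonzero. One reading is that the shelf changes what customers want. Another is that each customer has a fixed ranking, and the halos only summarize how those rankings differ. The distinction matters in practice. Under the second reading, a decoy can never raise the sales of another product, and every guarantee proved for general random utility models applies to the fitted model.

Nonzero halos do not settle which reading is available. Rationality is characterized by $m2^{m-1}$ inequalities, where $m$ is the number of products. The ordinary MNL satisfies some of them with exponentially little room, so a term-by-term perturbation argument certifies only exponentially small halos. We find that the true scale is $1/m$. At that scale, the halos of a large assortment add up to a utility shift of constant size.

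**Table 1.** Rationality thresholds. Here $\pi_k$ is the market share of product $k$, and $\Gamma$ is defined in (4). The last three rows concern large markets.

| Model | Rational | Irrational |
|---|---|---|
| Halo of each $k$ has range at most $\gamma\pi_k$ | always, if $\gamma\le 1/e$ | rank-one examples for every $\gamma>1/e$ |
| Fixed rank, independent queries and keys | $\Gamma<1$ | $\Gamma>1$ |
| Independent entries $\xi/m$, equal shares | $\operatorname{ess\,sup}\xi-\mathbb E\xi<1/e$ | $\operatorname{ess\,sup}\xi-\mathbb E\xi>1/e$ |
| Softmax heads, replicated products | only the MNL | all others |

Our contributions are the following.

1. *A certificate of rationality.* We give a sufficient condition that examines one column of the halo matrix at a time and holds for every $m$, every rank and all market shares (Theorem 2). Under the $1/e$ condition, we also give an efficient exact sampler for the rational customers (Theorem 1).
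2. *Exact thresholds.* The condition is asymptotically necessary for a broad class of low-rank models. Beyond it, they stay a constant distance from every rational model (Theorem 3). Halos with independent entries have a different threshold, which we also determine (Theorem 4).
3. *Limits.* Softmax normalization reduces the threshold to zero (Theorem 5), and no efficiently checkable exact criterion covers all halos unless $\mathrm P=\mathrm{NP}$ (Theorem 6).

## 2 Related Work

Block and Marschak (1960) found the inequalities that a random utility model must satisfy, and Falmagne (1978) proved them sufficient. McFadden and Train (2000) showed that mixtures of MNLs approximate every such model. The classical way to certify a logit-like model is the alternating sign condition of generalized extreme value theory (McFadden, 1978). Its analogue here asks that the denominator $F$ in (2) have no positive Taylor coefficient besides the constant term. This can fail for arbitrarily small halos.

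### 2.1 Relation to Halo Models

Pairwise context effects in a logit go back at least to Batsell and Polking (1985). Maragheh et al. (2018) introduced the Halo MNL. Seshadri et al. (2019) studied the same family, including a low-rank version, as the context dependent random utility model. Ko and Li (2023) connected the low-rank model to a self-attention head with its softmax omitted, and Zhang et al. (2025) developed higher-order extensions.

These works concern identification, estimation and expressiveness. The family is usually described as lying outside random utility (for example, by Ragain and Ugander, 2018), which is true of the family as a whole. We know of no earlier threshold separating its rational members from its irrational ones.

### 2.2 Relation to Positivity Arguments

The induction in Theorem 1 adapts the ratio argument familiar from the Lovász local lemma, the Golod–Shafarevich inequality and Rosenfeld's (2020) counting method. Scott and Sokal (2005) develop the link between the local lemma and signs of Taylor coefficients, and Scott and Sokal (2014) study complete monotonicity of reciprocals of polynomials. In one variable, our factorization of $A(z)-z$ is standard in queueing theory. Invariance under replication of products was studied by Yellott (1977).

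## 3 Halo Models as Generating Functions

There are $m\ge2$ products. A choice function gives a distribution $p(S)$ on each nonempty assortment $S\subseteq[m]$. We use three classes.

1. **Halo MNL.** For a matrix $H\in\mathbb R^{m\times m}$,
$$p(S)_i=\frac{\exp\big(\sum_{k\in S}H_{ik}\big)}{\sum_{j\in S}\exp\big(\sum_{k\in S}H_{jk}\big)},\qquad i\in S. \tag{1}$$
The Low-Rank Halo MNL has $H=\operatorname{diag}(\alpha)+UV^\top$ with $U,V\in\mathbb R^{m\times r}$.

2. **Regular models.** Withdrawing a product never lowers the choice probability of another.

3. **Rational models.** There is a random ranking of $[m]$ such that $p(S)_i$ is the probability that $i$ is the best product in $S$. Rational models are regular.

For a set function $f$, write $\Delta_Tf=\sum_{J\subseteq T}(-1)^{|T\setminus J|}f(J)$. Let $P_i(J)=p([m]\setminus J)_i$ be the demand for $i$ after $J$ is withdrawn. The Block–Marschak–Falmagne theorem states that $p$ is rational if and only if $\Delta_TP_i\ge0$ for all $i$ and all $T\subseteq[m]\setminus\{i\}$.

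The *market shares* of a Halo MNL are $\pi=p([m])$. Whatever the off-diagonal entries, the diagonal can be chosen to produce any positive share vector. Only differences within a column of $H$ matter, so we define the *deficits*
$$D_{ik}=\max_{j\ne k}H_{jk}-H_{ik}\quad(i\ne k),\qquad D_{kk}=0.$$
They are nonnegative, and $\max_iD_{ik}$ is the range of the halo cast by $k$. With $g_j(y)=\exp(\sum_kD_{jk}y_k)$, equation (1) becomes
$$P_i(J)=\frac{\pi_i\,g_i(\mathbf 1_J)}{F(\mathbf 1_J)}\quad(i\notin J),\qquad F(y)=\sum_j\pi_j(1-y_j)g_j(y). \tag{2}$$

Regularity already shows that market share is the natural unit for a halo.

**Proposition 1 (Regularity).** *If a Halo MNL is regular, then $\sum_j\pi_jD_{jk}\le\pi_k$ for every $k$. If $D_{jk}\le\pi_k$ for all $j,k$, then it is regular.*

*Proof.* Given $k$, choose $i\ne k$ with $D_{ik}=0$. The inequality $P_i(\{k\})\ge\pi_i$ says that $\sum_{j\ne k}\pi_je^{D_{jk}}\le1$. The first claim follows from $e^t\ge1+t$.

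For the second, let $y\in[0,1]^m$ and $x=\sum_j\pi_jy_j$. Then $1\le g_j(y)\le e^x$, so
$$\partial_kF=-\pi_kg_k+\sum_j\pi_j(1-y_j)D_{jk}g_j\le\pi_k\big((1-x)e^x-1\big)\le0.$$
Thus withdrawals raise the numerator in (2) and lower the denominator. ∎

## 4 Two Routes to Rationality

Regularity involves one withdrawal at a time, while rationality constrains withdrawals of every order. We handle all orders together in two ways.

**1. Constructing the customers.** Imagine a customer who thinks of products $k_1,k_2,\dots$ in a random order, with repetitions, and buys the first one that is offered. If the sequence does not depend on the assortment, the order of first appearances is a ranking and the customer is rational. Independent draws from $\pi$ give the MNL. Algorithm 1 adds the memory needed to give the Halo MNL.

> **Algorithm 1.** Set $\mu_0=1$. For $d=0,1,2,\dots$:
>
> 1. For each $i$, set $R_i=\sum_{t=0}^{d-1}\frac{C_t}{(d-t)!}\prod_{l=t+1}^dD_{ik_l}$.
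> 2. Set $C_d=\mu_d-\sum_j\pi_jR_j$.
> 3. Draw $k_{d+1}=i$ with probability $\pi_i(C_d+R_i)/\mu_d$.
> 4. Set $\mu_{d+1}=\pi_{k_{d+1}}(C_d+R_{k_{d+1}})$.

**Theorem 1 (The $1/e$ Rule).** *Suppose $D_{ik}\le\pi_k/e$ for all $i,k$. Then Algorithm 1 is well defined, and for every $S$ the first of its draws that lies in $S$ has law $p(S)$. In particular, the Halo MNL is rational. The expected number of draws needed is at most $e/\sum_{i\in S}\pi_i$.*

*Proof.* We have $C_0=1$. We show by induction that, for $d\ge1$,
$$C_d\ge\mu_d/e\ge\pi_{k_d}C_{d-1}/e>0.$$
Put $\theta=\pi_{k_d}C_{d-1}/e$. The earlier cases and the hypothesis give $C_t\prod_{l=t+1}^dD_{ik_l}\le\theta$ for every $t<d$. Hence $0\le R_i\le(e-1)\theta$. Step 4 of the previous round gives $\mu_d\ge e\theta$. Therefore $C_d\ge\mu_d-(e-1)\theta\ge\mu_d/e$, completing the induction.

The numbers in step 3 sum to one by step 2, and each is at least $\pi_i/e$. So every product eventually appears, and the bound on the number of draws follows.

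By step 4, $\mu_d$ is the probability of the prefix $k_1,\dots,k_d$. Let $J=[m]\setminus S$. The first draw in $S$ equals $i$ with probability
$$\sum_{d\ge0}\ \sum_{k_1,\dots,k_d\in J}\pi_i\sum_{t=0}^d\frac{C_t}{(d-t)!}\prod_{l=t+1}^dD_{ik_l}
=\pi_i\exp\Big(\sum_{k\in J}D_{ik}\Big)\sum_{t\ge0}\ \sum_{k_1,\dots,k_t\in J}C_t.$$
The rearrangement is valid because all terms are nonnegative and $C_t$ depends only on $k_1,\dots,k_t$. The last factor does not depend on $i$. These probabilities sum to one over $S$, so they agree with (2). ∎

**2. Factoring the denominator.** Theorem 1 charges each column for its largest deficit. A better measure uses the whole distribution of deficits:
$$\|D_k\|=\inf_{s>0}\frac1s\sum_j\pi_je^{sD_{jk}}. \tag{3}$$
This is the Orlicz norm, in Amemiya's form, for the function $e^t-1$. It satisfies
$$e\sum_j\pi_jD_{jk}\le\|D_k\|\le e\max_jD_{jk},$$
so the next condition is weaker than that of Theorem 1.

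**Theorem 2 (Orlicz Criterion).** *If $\|D_k\|\le\pi_k$ for every product $k$, then the Halo MNL is rational.*

*Proof sketch.* The minimizers in (3) define a linear form $L(y)=\sum_ky_k/s_k$. The arithmetic–geometric mean inequality shows that $\sum_j\pi_j(g_j-y_j)=(1-L)(1-R)$ for a series $R$ with nonnegative coefficients. It follows that $1/F$ has nonnegative coefficients, which gives all the Block–Marschak inequalities. See Appendix A.2. ∎

## 5 Exact Thresholds and Their Limits

### 5.1 Low-Rank Halos

Fix $r$ and a compactly supported probability measure $\nu$ on query–key pairs $(u,v)\in\mathbb R^r\times\mathbb R^r$. A *large market with profile $\nu$* is a sequence of Low-Rank Halo MNLs, indexed by $m\to\infty$, with
$$H_{ik}=\pi_k\langle u_i,v_k\rangle\quad(i\ne k),\qquad (u_k,v_k)\in\operatorname{supp}\nu,$$
such that $\max_k\pi_k\to0$ and $\nu_m=\sum_k\pi_k\delta_{(u_k,v_k)}$ converges weakly to $\nu$.

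Let $\mathcal Q$ and $\mathcal K$ be the sets of queries and keys occurring in $\operatorname{supp}\nu$. Put $h(v)=\max_{u\in\mathcal Q}\langle u,v\rangle$ and
$$\Gamma(\nu)=\sup_{v\in\mathcal K}\ \inf_{s>0}\ \frac1s\,\mathbb E_u\,e^{s(h(v)-\langle u,v\rangle)}, \tag{4}$$
where $u$ follows the query marginal of $\nu$. For the converse we assume:

**(A)** For each $v\in\mathcal K$, some $(u,v)\in\operatorname{supp}\nu$ has $\langle u,v\rangle=h(v)$.

This holds whenever queries and keys are independent. It also holds for cosine-similarity attention, where $\|u\|=1$ and $v=\beta u$ with $\beta>0$.

**Theorem 3 (Low-Rank Threshold).** *Consider a large market with profile $\nu$.*

1. *If $\Gamma(\nu)<1$, the model is rational for all large $m$.*
2. *If $\Gamma(\nu)>1$ and (A) holds, there is $c(\nu)>0$ such that, for all large $m$, every rational choice function $q$ satisfies $\max_S\mathrm{TV}(p(S),q(S))\ge c(\nu)$. The maximum can be restricted to a family of assortments whose number depends only on $\nu$.*

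*Proof sketch.* Part 1 follows from Theorem 2. For part 2, withdraw a share $z$ of nearly identical products that carry an offending key and a maximizing query. Demand for the remaining products of that kind is approximately multiplied by $1/(A(z)-z)$, where $A$ is the moment generating function in (4). Pringsheim's theorem forces this function to have a negative Taylor coefficient. See Appendix A.3. ∎

**Corollary 1 (Optimality of $1/e$).** *For every $\gamma\in(1/e,1]$ and all large $m$, there is a regular rank-one Halo MNL with $D_{ik}\le\gamma\pi_k$ whose distance from the rational models is bounded below independently of $m$.*

*Proof.* Take equal shares and $v\equiv\gamma$. Give a limiting fraction $\varepsilon$ of the products $u=1$ and the rest $u=0$. Condition (A) holds, and $\Gamma\ge(1-\varepsilon)e\gamma>1$ for small $\varepsilon$. Apply Theorem 3 and Proposition 1. ∎

### 5.2 Halos with Independent Entries

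The converse in Theorem 3 uses the many nearly identical columns of a low-rank matrix. When entries are independent, only the mean deficit matters.

**Theorem 4 (Threshold for Independent Entries).** *Take equal shares and $H_{ik}=\xi_{ik}/m$ for $i\ne k$, where the $\xi_{ik}$ are independent copies of a bounded variable $\xi$. Let $\gamma=\operatorname{ess\,sup}\xi-\mathbb E\xi$. The probability that the model is rational tends to $1$ if $\gamma<1/e$ and to $0$ if $\gamma>1/e$.*

*Proof sketch.* Averages of products of $n$ distinct rescaled deficit columns concentrate at $\gamma^n$. Both preceding arguments then apply with $e^{\gamma z}$ in place of $A(z)$. See Appendix A.4. ∎

### 5.3 Restoring the Softmax

Ko and Li obtain (1) from attention by leaving out the softmax. We now normalize attention over the offered products. Fix $q$ product types, and let $x_k$ count the offered copies of type $k$. With finitely many heads $\ell$, a product of type $i$ has utility
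$$w_i(x)=\alpha_i+\sum_\ell\frac{\sum_kx_kA^\ell_{ik}Y^\ell_{ik}}{\sum_kx_kA^\ell_{ik}}. \tag{5}$$
Here $A^\ell_{ik}>0$ are exponentiated attention scores and $Y^\ell_{ik}$ are real values. Choice is logit in these utilities. Mean pooling is the case $A^\ell_{ik}=1$.

**Theorem 5 (Softmax Rigidity).** *Either every difference $w_i-w_j$ is constant, so that (5) is an MNL, or the market with $n$ copies of each type is irrational for all large $n$.*

*Proof sketch.* Rationality at every market size bounds the imaginary part of $w_i-w_j$ on a slit complex plane. A nonconstant ratio of polynomials cannot obey such a bound. See Appendix A.5. ∎

No lower bound on the strength of the context effect is needed. By contrast, without the softmax, the example in Corollary 1 is rational at $\gamma=1/e$ for every $m$. The odds between its two kinds of product vary across assortments by a factor approaching $e^{1/e}\approx1.44$.

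### 5.4 General Halos

**Theorem 6 (Hardness).** *Given the shares $\pi_i$ and the off-diagonal numbers $e^{H_{ik}}$ as fractions in binary, deciding whether the Halo MNL is rational is coNP-hard.*

*Proof sketch.* We tune a background halo so that the first violated inequality has order $d$. Strong substitution along the edges of a graph then repairs every violation unless the graph has a large independent set. See Appendix A.6. ∎

## 6 Examples

Ko and Li use matrices whose off-diagonal entries share one magnitude in their sample complexity lower bound. Table 2 gives the large-market thresholds for such matrices, with equal shares and entries $\pm\beta/m$. All of them are regular for $\beta\le1/2$.

**Table 2.** The critical $\beta$ depends on the arrangement of signs.

| Signs | Critical $\beta$ | Justification |
|---|---|---|
| Worst case | $1/(2e)\approx0.184$ | Theorem 1 and the example of Corollary 1, with columns shifted |
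| Products $u_iv_k$ of independent fair signs | root of $\beta e^\beta=1/e$, about $0.278$ | Theorem 3, with $\Gamma=\beta\inf_{x>0}(1+e^x)/x$ |
| Independent fair signs | $1/e\approx0.368$ | Theorem 4 |
| Negative within two equal groups, positive across | $1$ | See below |

For the last row, let $z_\pm$ be the sum of $y_k/m$ over each group. In (2) we may take $g_j=e^{2\beta z_\pm}$, according to the group of $j$. Then $F=\sum_\pm(\frac12-z_\pm)e^{2\beta z_\pm}$, and the coefficient of $z_\pm^n$ is $(2\beta)^{n-1}(\beta-n)/n!$ for $n\ge1$. If $\beta\le1$, these coefficients are nonpositive, so those of $1/F$ are nonnegative and Lemma 1 applies. If $\beta>1$, Proposition 1 rules out regularity for large $m$.

This last example has the same $\Gamma$ as the second row. Condition (A) therefore cannot be dropped from Theorem 3.

## 7 Conclusion

A Halo MNL can shift utilities by a constant and still describe customers with fixed rankings. Every halo whose range is within $1/e$ of market share does so, and the constant is optimal. We found exact large-market thresholds for independent entries and for low-rank profiles satisfying (A). For other low-rank profiles, Proposition 1 and Theorem 2 only bracket the rational region, and its exact description remains open.

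## Broader Impact

Fitted halo effects may be taken as evidence that assortment design manipulates preferences. When the criterion above holds, the fitted choice probabilities alone cannot support that conclusion. The criterion certifies the fitted model and does not account for estimation error.

## A Proofs

### A.1 Three Lemmas

Write $f\succeq0$ if all Taylor coefficients of $f$ at the origin are nonnegative. We use Pringsheim's theorem: a one-variable series $f\succeq0$ with finite positive radius of convergence $\rho$ is singular at $\rho$.

**Lemma 1.** *Suppose (2) holds with entire functions $g_j\succeq0$ satisfying $g_j(0)=1$. If $1/F\succeq0$, then $p$ is rational.*

*Moreover, let $s_1,\dots,s_m>0$ and $\tilde A(x)=\sum_j\pi_jg_j(s_1x_1,\dots,s_mx_m)$. Then $1/F\succeq0$ provided that, for every $d\ge1$ and every sequence $k_1,\dots,k_d\in[m]$,*
$$\sum_{I\subseteq[d]}(d-|I|)!\,\partial_I\tilde A(0)\le(d-1)!\sum_{l=1}^d\pi_{k_l}s_{k_l},\qquad\text{where }\partial_I=\prod_{l\in I}\frac{\partial}{\partial x_{k_l}}. \tag{6}$$

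*Proof.* Suppose $1/F\succeq0$, and fix $J\ne[m]$. The entire function $t\mapsto F(t\mathbf 1_J)$ is positive on $[0,1]$. By Pringsheim's theorem, its reciprocal has radius of convergence greater than one. So the Taylor series of $\pi_ig_i/F$, which has nonnegative coefficients, converges at $\mathbf 1_J$ to $P_i(J)$ whenever $i\notin J$. By inclusion–exclusion, $\Delta_TP_i$ is the sum of the coefficients of the monomials whose set of variables is exactly $T$. It is nonnegative, so $p$ is rational.

Now assume (6), and put $y_k=s_kx_k$, $L=\sum_kx_k$ and
$$B=\frac{\tilde A-\sum_k\pi_ky_k}{1-L}.$$
Every derivative of order $n$ of $(1-L)^{-1}$ equals $n!$ at zero. By Leibniz's rule, $\partial_{[d]}B(0)$ is the left side of (6) minus the right side. Thus $B=1-R$ with $R\succeq0$ and $R(0)=0$. It follows that
$$W=\frac1{\tilde A-\sum_k\pi_ky_k}=\frac1{(1-L)(1-R)}\succeq0.$$
Finally, $F=1/W-N$, where $N=\sum_j\pi_jy_j(g_j-1)\succeq0$ and $N(0)=0$. Hence $1/F=\sum_{n\ge0}N^nW^{n+1}\succeq0$. ∎

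**Lemma 2.** *Let $A$ be entire with real coefficients and $A(0)=1$. Suppose $A(s)\ge\lambda s$ for all $s>0$, where $\lambda>1$. Then $1/(A(s)-s)$ has a negative Taylor coefficient.*

*Proof.* The function has no singularity on $[0,\infty)$. If all its coefficients were nonnegative, it would be entire by Pringsheim's theorem, and at least $1$ on $[0,\infty)$. But it is at most $1/((\lambda-1)s)$ for $s>0$. ∎

In the next lemma, functions are holomorphic near the closed unit polydisc of $\mathbb C^d$ and real at real points.

**Lemma 3.** *Suppose $\Phi_0(0)=1$ and $\partial_1\cdots\partial_d(1/\Phi_0)(0)=-2c<0$. There is $\varepsilon>0$ such that, whenever $|\Phi-\Phi_0|\le\varepsilon$ on the unit polydisc and $\eta_1,\dots,\eta_d\in(0,\varepsilon]$,*
$$\sum_{I\subseteq[d]}\frac{(-1)^{d-|I|}}{\Phi\big((\eta_l\mathbf 1[l\in I])_{l\le d}\big)}\le-c\prod_l\eta_l.$$

*Proof.* Choose $\rho\le1/2$ with $|\Phi_0|\ge1/2$ on the polydisc of radius $2\rho$. For $\varepsilon\le\min(\rho,1/4)$, we have $|1/\Phi-1/\Phi_0|\le8\varepsilon$ there. By Cauchy's estimate, the mixed derivatives of the two reciprocals differ by at most $8\varepsilon\rho^{-d}$ on the polydisc of radius $\rho$. So for small $\varepsilon$, the mixed derivative of $1/\Phi$ is at most $-c$ on $[0,\varepsilon]^d$. Integrate it over $\prod_l[0,\eta_l]$. ∎

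### A.2 Proof of Theorem 2

For each $k$ there is $s_k>0$ with $\sum_j\pi_je^{s_kD_{jk}}\le\pi_ks_k$. Indeed, the infimum in (3) is attained when the column is nonzero, and otherwise we take $s_k=1/\pi_k$.

Fix $k_1,\dots,k_d$ and put $b_{jl}=s_{k_l}D_{jk_l}\ge0$. Then $\partial_I\tilde A(0)=\sum_j\pi_j\prod_{l\in I}b_{jl}$. For $|I|=n\ge1$, the arithmetic–geometric mean inequality gives $\prod_{l\in I}b_{jl}\le\frac1n\sum_{l\in I}b_{jl}^n$. Summing over $I$,
$$\sum_{|I|=n}\prod_{l\in I}b_{jl}\le\binom dn\frac1d\sum_{l=1}^db_{jl}^n.$$
This also holds for $n=0$. Since $(d-n)!\binom dn/d=(d-1)!/n!$, the left side of (6) is at most
$$(d-1)!\sum_{l=1}^d\sum_j\pi_j\sum_{n=0}^d\frac{b_{jl}^n}{n!}\le(d-1)!\sum_{l=1}^d\pi_{k_l}s_{k_l}.$$
Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 3

**Part 1.** Let $a(s,v)$ be the expectation in (4), and let $a_m(s,v)$ be the same expectation under $\nu_m$. For all $j$, including $j=k$,
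$$D_{jk}\le\pi_k\big(h(v_k)-\langle u_j,v_k\rangle\big).$$
Hence $\|D_k\|\le\pi_k\inf_sa_m(s,v_k)/s$.

For each $v\in\mathcal K$, choose $s$ with $a(s,v)<s$. The strict inequality persists on a compact neighborhood of $v$ in $\mathcal K$. For fixed $s$, the functions $a_m(s,\cdot)$ are uniformly Lipschitz and converge pointwise, so they converge uniformly. Finitely many such neighborhoods cover $\mathcal K$. Thus for large $m$, every $k$ has $\|D_k\|<\pi_k$, and Theorem 2 applies.

**Part 2.** Choose $v^*$ for which the infimum in (4) exceeds one. By (A), choose $(u^*,v^*)\in\operatorname{supp}\nu$ with $\langle u^*,v^*\rangle=h(v^*)$. Put $A(s)=\mathbb E_ue^{s\langle u^*-u,v^*\rangle}$. By Lemma 2, some coefficient $c_d$ of $1/(A(s)-s)$ is negative. Define
$$\Phi_0(z)=A(z_1+\dots+z_d)-(z_1+\dots+z_d).$$
The mixed derivative of $1/\Phi_0$ at zero is $d!\,c_d<0$. Take $c$ and $\varepsilon$ from Lemma 3.

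Let $\delta\in(0,1)$, to be fixed below. The open $\delta$-ball around $(u^*,v^*)$ has positive $\nu$-measure, and individual shares tend to zero. So there is $\eta\in(0,\varepsilon/2]$, depending only on $\nu$ and $\delta$, such that for large $m$ the ball contains disjoint groups of products $G_0,\dots,G_d$ with total shares $\eta_l\in[\eta,2\eta]$.

Let $\bar v_l$ be the share-weighted mean key in $G_l$, and put $\zeta(z)=\sum_{l=1}^dz_l\bar v_l$. For $i\in G_0$, define
$$\Phi_i(z)=\sum_j\pi_je^{\langle u_i-u_j,\zeta(z)\rangle}-\sum_{l=1}^d\frac{z_l}{\eta_l}\sum_{j\in G_l}\pi_je^{\langle u_i-u_j,\zeta(z)\rangle},$$
with the inner product extended bilinearly. By (1), for $I\subseteq[d]$,
$$P_i\Big(\bigcup_{l\in I}G_l\Big)=\frac{\pi_i}{\Phi_i\big((\eta_l\mathbf 1[l\in I])_l\big)}.$$

On the unit polydisc, $|\Phi_i-\Phi_0|\le C\delta+o(1)$ uniformly in $i$, where $C$ depends only on $\nu$ and $d$. To see this, replace $u_i$, each $\bar v_l$, and each $u_j$ in the second sum by its starred value. This costs at most $C\delta$ and turns the second sum into $\sum_lz_l$. The first sum then converges uniformly to $A(\sum_lz_l)$, by weak convergence and equicontinuity.

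Fix $\delta<\varepsilon/(2C)$. Applying Lemma 3 and summing over $G_0$ gives, for large $m$,
$$\sum_{I\subseteq[d]}(-1)^{d-|I|}\sum_{i\in G_0}P_i\Big(\bigcup_{l\in I}G_l\Big)\le-c\eta^{d+1}.$$
For a rational model, this expression is nonnegative. Its term for $i$ is the probability that the set of products ranked above $i$ lies in $G_1\cup\dots\cup G_d$ and meets each of these groups. So on one of these $2^d$ assortments, the probability of buying from $G_0$ differs between the two models by at least $2^{-d}c\eta^{d+1}$. ∎

### A.4 Proof of Theorem 4

Let $b=\operatorname{ess\,sup}\xi$. Put $\tau_{jk}=m(e^{(b-\xi_{jk})/m}-1)$ for $j\ne k$, and $\tau_{kk}=0$. Then (2) holds with
$$g_j(y)=\prod_k(1+\tau_{jk}y_k/m).$$
The $\tau_{jk}$ lie in a fixed interval $[0,C]$, and off the diagonal they have mean $\gamma+O(1/m)$. For each fixed $n$, Hoeffding's inequality over the independent rows and a union bound give
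$$\max_{|K|=n}\Big|\frac1m\sum_j\prod_{k\in K}\tau_{jk}-\gamma^n\Big|\to0\quad\text{in probability}. \tag{7}$$

**The case $\gamma<1/e$.** Let $M_n$ be the largest of the averages in (7), with $M_n=0$ for $n>m$. Since $M_n\le C^n$,
$$\sum_{n\ge0}\frac{e^nM_n}{n!}\to e^{e\gamma}<e\quad\text{in probability}.$$
Apply Lemma 1 with $s_k=em$. The functions $g_j$ are multilinear, so derivatives with a repeated index vanish. In every case $\partial_I\tilde A(0)\le e^{|I|}M_{|I|}$. The left side of (6) is therefore at most $d!\sum_ne^nM_n/n!$, while the right side is $d!\,e$. With probability tending to one, (6) holds for all sequences simultaneously.

**The case $\gamma>1/e$.** Since $e^{\gamma s}\ge e\gamma s$, Lemma 2 gives a negative coefficient $c_d$ of $1/(e^{\gamma s}-s)$. The polynomial
$$\Phi_0(z)=\prod_{l=1}^d(1+\gamma z_l)-\sum_lz_l$$
agrees with $e^{\gamma\sum z_l}-\sum z_l$ modulo $z_1^2,\dots,z_d^2$. So the mixed derivative of $1/\Phi_0$ at zero is $d!\,c_d<0$.

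Fix a small $\delta>0$ and form $\lfloor m/(d+1)\rfloor$ disjoint blocks of $d+1$ products. Independently and with a fixed positive probability, each block has all its internal $\xi$ values above $b-\delta$. With probability tending to one, some block $\{i,k_1,\dots,k_d\}$ has this property.

Set $y_{k_l}=mz_l$ and all other coordinates of $y$ to zero. Then $F=\frac1m\sum_jg_j-\sum_lz_lg_{k_l}$. On the unit polydisc, $g_i$ and every $g_{k_l}$ equal $1+O(\delta)$. By (7), $\Phi=F/g_i$ is within $O(\delta)+o(1)$ of $\Phi_0$ there, with probability tending to one. For small $\delta$, Lemma 3 with $\eta_l=1/m$ gives $\Delta_{\{k_1,\dots,k_d\}}P_i<0$. ∎

### A.5 Proof of Theorem 5

A submarket of a rational market is rational. It therefore suffices to assume rationality for every $n$ and show that each $w_i-w_j$ is constant.

An offered copy of type $i$ is chosen with probability
$$f_i(x)=\frac{e^{w_i(x)}}{\sum_jx_je^{w_j(x)}}.$$
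This function is smooth on $(0,\infty)^q$ and homogeneous of degree $-1$. For a positive integer vector $N$ and a multi-index $\kappa$, the Block–Marschak inequalities of the submarket with counts $N+\kappa$ give
$$\sum_{\lambda\le\kappa}(-1)^{|\lambda|}\binom\kappa\lambda f_i(N+\lambda)\ge0.$$
Take $N=\lceil nx\rceil$, multiply by $n^{1+|\kappa|}$ and let $n\to\infty$. By homogeneity, $(-1)^{|\kappa|}\partial^\kappa f_i(x)\ge0$.

The Bernstein–Hausdorff–Widder–Choquet theorem (see Scott and Sokal, 2014) says that a smooth function on the open orthant with these signs is the Laplace transform of a positive measure $\mu_i$ on $[0,\infty)^q$. By homogeneity and uniqueness of Laplace transforms, $\mu_i(cB)=c\mu_i(B)$ for all $c>0$ and Borel sets $B$. Thus $\mu_i$ has no atom at zero. In polar coordinates, it is Lebesgue measure in the radius times a finite nonzero measure $\sigma_i$ on the unit simplex. Integrating out the radius gives
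$$f_i(x)=\int\frac{\sigma_i(d\theta)}{\langle\theta,x\rangle}.$$

Fix $a,b\in(0,\infty)^q$. This formula extends $t\mapsto f_i(a+tb)$ holomorphically to $\Omega=\mathbb C\setminus(-\infty,0]$. The extension is positive for $t>0$, and for nonreal $t$ its imaginary part has the sign opposite to that of $t$. Its principal logarithm is therefore holomorphic on $\Omega$.

For $t>0$, the difference of the logarithms for $i$ and $j$ equals $\phi(t)=(w_i-w_j)(a+tb)$. By (5), $\phi$ is a ratio of polynomials. The identity theorem extends the equality to $\Omega$, so $|\operatorname{Im}\phi|\le2\pi$ there.

A nonconstant ratio of polynomials maps the Riemann sphere continuously onto itself, and so maps the dense set $\Omega$ to a dense set. Hence $\phi$ is constant. Letting $t\to0$ and $t\to\infty$ shows that $w_i-w_j$ takes the same value at $a$ and $b$. Continuity extends this to all nonzero count vectors. ∎

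### A.6 Proof of Theorem 6

We reduce from the NP-complete problem of deciding whether a graph has an independent set of size $\kappa$, where $\kappa\ge2$ is at most the number of vertices. Let $G$, on vertex set $[n]$, consist of two disjoint copies of that graph, and put $d=2\kappa-1$. In a yes-instance, $G$ has an independent set of size $d+1$. In a no-instance, all its independent sets have size at most $d-1$.

**Choosing the background.** The coefficients of $1/(e^{\gamma s}-s)$ are the polynomials
$$c_j(\gamma)=\sum_{l=0}^j\frac{(-\gamma)^l(j-l+1)^l}{l!}.$$
They satisfy $c_j(0)=1$ and
$$c_j=(1-\gamma)c_{j-1}-\sum_{l=2}^j\frac{\gamma^l}{l!}c_{j-l}.$$
The first positive root of $c_1$ is $\gamma_1=1$. Inductively, at the first positive root $\gamma_{j-1}$ of $c_{j-1}$, all earlier coefficients are positive, so the recurrence gives $c_j<0$. Hence $c_j$ has a first positive root $\gamma_j<\gamma_{j-1}$. Just below $\gamma_{d-1}$ we therefore have
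$$c_0,\dots,c_{d-1}>0>c_d. \tag{8}$$
Real root isolation finds, in polynomial time, a fraction $\gamma\in(0,1)$ satisfying (8). Let $Q$ be its denominator.

**The model.** Put $M=2+2(20nQ)^n$, and let $\varepsilon>0$ be small. The products are the vertices, each of weight $\varepsilon$, and a product $0$ of weight $1$. Shares are proportional to weights. Set $e^{-H_{0k}}=1+\gamma\varepsilon$ for each vertex $k$, and $e^{-H_{kl}}=1+M\varepsilon$ for adjacent vertices $k\sim l$. All other off-diagonal entries are zero.

Formula (2) holds with weights in place of shares and $g_j(y)=\prod_{k\ne j}\big(1+(e^{-H_{jk}}-1)y_k\big)$. At $y_0=0$ and $z_k=\varepsilon y_k$, its denominator $F$ equals
$$\Psi(z,\varepsilon)=\prod_k(1+\gamma z_k)+\sum_k(\varepsilon-z_k)\prod_{l\sim k}(1+Mz_l).$$
For any complex $M$, put $\rho=1/(20n\max(1,|M|))$. If $|z_k|,|\varepsilon|\le\rho$ for all $k$, then $|\Psi-1|\le e^{1/20}-1+e^{1/20}/10<1/2$. Thus
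$$|1/\Psi|\le2\quad\text{on this polydisc}. \tag{9}$$

**Leading coefficients.** For $T\subseteq[n]$, let $a_T$ be the coefficient of $\prod_{k\in T}z_k$ in $1/\Psi(z,0)$. Write $\Psi(z,0)=\Psi_0-N$, where $\Psi_0=\prod_k(1+\gamma z_k)-\sum_kz_k$. The polynomial $N$ has one term for each star, meaning a center together with a nonempty set of its neighbors. That term is the product of the star's variables times $M$ raised to its number of edges.

Expand $1/\Psi(z,0)=\sum_{t\ge0}N^t\Psi_0^{-t-1}$. This expresses $a_T$ as a sum over ordered families of vertex-disjoint stars in $T$. A family of $t$ stars with $E$ edges, leaving $j$ vertices of $T$ uncovered, contributes
$$M^E\,j!\,[s^j](e^{\gamma s}-s)^{-t-1}.$$
In particular, $a_T=d!\,c_d<0$ when $T$ is independent of size $d$.

Now consider a no-instance and any $T$. A family with the most edges leaves an independent set uncovered, since otherwise another edge could be added. Thus $j\le d-1$, and its contribution is positive by (8). So $a_T$, as a polynomial in $M$, has a positive leading coefficient.

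In every instance, the coefficients of this polynomial lie in $Q^{-n}\mathbb Z$. By (9) with $|M|\le1$ and Cauchy's estimate, they have absolute value at most $2(20n)^n$. Cauchy's root bound shows that our choice of $M$ exceeds every real root. Consequently, $a_T\ge Q^{-n}$ for all $T$ in a no-instance, and $a_T\le-Q^{-n}$ for an independent $T$ of size $d$.

**Finite differences.** Regard $1/F$ as a function of the withdrawn set. For $T\subseteq[n]$, the difference $\Delta_T(1/F)$ is the sum of the Taylor terms of $1/\Psi$ whose set of $z$-variables is exactly $T$, evaluated at $z_k=\varepsilon$. If $(n+1)\varepsilon\le\rho/2$, then (9) gives
$$\big|\varepsilon^{-|T|}\Delta_T(1/F)-a_T\big|\le2\rho^{-n}\big((1-\varepsilon/\rho)^{-n-1}-1\big)\le4(n+1)\varepsilon\rho^{-n-1}. \tag{10}$$

It remains to treat withdrawals that include product $0$. For $J\subsetneq[n]$, we have $F(J\cup\{0\})=\varepsilon\sum_{k\in[n]\setminus J}g_k$, with $1\le g_k\le e^{nM\varepsilon}$. Therefore
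$$\Big|\frac{\varepsilon}{F(J\cup\{0\})}-\frac1{n-|J|}\Big|\le nM\varepsilon.$$
For $T\subsetneq[n]$, applying $\Delta_T$ to $J\mapsto1/(n-|J|)$ gives $\int_0^1x^{n-|T|-1}(1-x)^{|T|}dx\ge1/n!$. Using (9) for the terms in which $0$ is offered,
$$\Delta_{T\cup\{0\}}(1/F)\ge\frac1{\varepsilon\,n!}-2^nnM-2^{n+1}. \tag{11}$$
Choose $\varepsilon\le\rho/(2n+2)$ so that the right side of (10) is below $Q^{-n}$ and the right side of (11) is positive. A power of $1/2$ with polynomially many bits suffices.

**Conclusion.** In a no-instance, $\Delta_T(1/F)>0$ for every proper subset $T$ of the products. Fix a product $i$. On sets $J$ avoiding $i$, both $1/F$ and $g_i$ are nonnegative combinations of the indicators $\mathbf 1[T\subseteq J]$. The same is true of their product, so all Block–Marschak inequalities hold and the model is rational.

In a yes-instance, take an independent set $\{i\}\cup T$ with $|T|=d$ and $i\notin T$. Then $g_i=1$ on subsets of $T$, and (10) gives $\Delta_TP_i=\varepsilon\Delta_T(1/F)<0$. The model is thus rational exactly in the no-instances. ∎
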